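# SAMPLED-DATA BOUNDARY CONTROL OF 1-D HYPERBOLIC PDES WITH NON-LOCAL TERMS: THE NYQUIST BOUND ON THE DECAY RATE AND CONDITIONS FOR REACHING IT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a 1-D linear transport equation with non-local terms can be stabilized in the sup-norm by boundary control with Zero-Order-Hold (ZOH), when the sampling intervals are unknown and at most $T$. A static linear feedback is constructed under an explicit phase condition on the open-loop eigenvalues. Suppose that the kernel of the associated delay equation is $C^r$ and that its first non-zero derivative at the endpoint has order $r-1$ and value $b$ (generically $r=1$). As $T\to0$, the feedback achieves the rate $r\ln(1/T)-O(1)$ for all sampling schedules, which is optimal up to an additive constant. The emulation of backstepping cannot exceed $(1+o(1))\ln(1/T)$, and it is slower even when $r=1$. If $r\le3$ and the sampling intervals lie in $[\theta T,T]$ with $r/4<\theta<1$, the optimal rate is $r\ln(\pi/T)-\ln|b|+o(1)$. In that case, for small $T$ outside an explicit exceptional set, the optimal rate is exactly that of the slowest open-loop mode with frequency at least $\pi/T$, and static linear feedback achieves every smaller rate.

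## 1. Introduction

Aperiodic sampling is a mature subject for finite-dimensional systems (see the survey [7]). For infinite-dimensional systems, most results show that a stabilizing feedback survives sufficiently fast sampling [12,15], or provide Lyapunov tests for a given closed loop [2].

For first-order hyperbolic Partial Differential Equations (PDEs) with non-local terms, Karafyllis and Krstic [10] studied the ZOH implementation, or emulation, of the backstepping feedback of [13]. They proved that any decay rate in the sup-norm is achieved for all sampling schedules whose intervals do not exceed a sufficiently small $T$. The rate that they guarantee is $\ln(1/(MT))+o(1)$, where $M$ depends on the plant. Emulation was later analyzed for $2\times2$ systems by looped functionals [3], and event-triggered implementations were given in [4]. These works give sufficient conditions for a feedback designed in continuous time. To our knowledge, the best rate that a ZOH controller can deliver for these PDEs has not been determined.

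The present paper addresses this question for the plant of [10]. We design a feedback of the same form as in [10], with a different kernel, and compare it with all piecewise constant inputs, including those chosen with advance knowledge of the schedule. A sufficient condition (Theorem 2.1) and an upper bound (Theorem 2.2) are given for every plant and every $T$. For plants of finite order $r$, as defined in Section 2, they have the following consequences as $T\to0$ (Theorem 2.3).

* For arbitrary schedules, the new feedback is optimal up to an additive constant. The constant is $\ln(4/3)$ in the generic case $r=1$.
* If $r\le3$ and the sampling intervals lie in $[\theta T,T]$ with $r/4<\theta<1$, the loss tends to zero. It is exactly zero for small $T$, unless $\pi/T$ lies just above an open-loop frequency.
* Emulation is strictly slower than the new feedback. For $r\ge2$ it loses at least a factor $r$ asymptotically.

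Several ingredients are known. The representation by an Integral Delay Equation (IDE) comes from [10,11]. The reduction to finitely many modes [18], the asymptotics of chains of characteristic roots [1] and the loss of controllability at pathological sampling periods [8] are classical. Gain, passivity and Wirtinger-type inequalities for the sampling error were developed in [5,9,14,16], and bounds on tolerable delays in terms of unstable poles appear in [17]. The new ingredient is a quadratic form that is unchanged by the updates of the input and whose derivative is exactly a Wirtinger integrand. This allows the design to go all the way to the Nyquist frequency $\pi/T$.

Section 2 states the results and Section 3 proves them. Section 4 revisits the example of [10], and Section 5 lists what remains open.

**Notation.**

* $j$ is the imaginary unit, $A'$ is the transpose of $A$, and $\ln^+=\max(\ln,0)$.
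* $y[t]$ is the profile $z\mapsto y(t,z)$, and $\|\cdot\|_\infty$ is the norm of $L^\infty(0,1)$.
* $*$ denotes convolution and a hat denotes the Laplace transform. In both, functions on $[0,1]$ are extended by zero.
* For $0\le T_0\le T$ with $T>0$, $S(T_0,T)$ is the set of increasing sequences $\{\tau_i\}$ with $\tau_0=0$, $\tau_i\to+\infty$ and $T_0\le\tau_{i+1}-\tau_i\le T$. The schedules considered in [10] form the set $S(0,T)$.

## 2. Main Results

The plant is

$$\frac{\partial y}{\partial t}(t,z)+\frac{\partial y}{\partial z}(t,z)=g(z)y(t,1)+\int_z^1f(z,s)y(t,s)ds, \tag{2.1}$$

$$y(t,0)=u(t)-\int_0^1p(s)y(t,s)ds,\qquad u(t)=u_i\in\mathbb R\ \text{ for } t\in[\tau_i,\tau_{i+1}), \tag{2.2}$$

where $t\ge0$, $z\in[0,1]$ and $g,p,f$ are real and continuous. We use the mutually inverse backstepping transformations of [10,13],

$$x(t,z)=y(t,z)-\int_z^1k(z,s)y(t,s)ds,\qquad y(t,z)=x(t,z)+\int_z^1l(z,s)x(t,s)ds. \tag{2.3}$$

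Their kernels are continuous, and

$$l(z,1)=-g(z),\qquad(\partial_z+\partial_s)l(z,s)=f(z,s)+\int_z^sf(z,w)l(w,s)dw.$$

As shown in [10], they reduce (2.1), (2.2) to $x(t,z)=v(t-z)$, where $v(-z)=x(0,z)$ for $z\in(0,1]$ and

$$v(t)+\int_0^1\kappa(s)v(t-s)ds=u(t)\quad(t\ge0),\qquad \kappa(s):=p(s)+l(0,s)+\int_0^sp(w)l(w,s)dw. \tag{2.4}$$

The kernel $\kappa$ is denoted by $\tilde k$ in [10]. The IDE (2.4) is a Volterra equation of the second kind, so it has a unique locally bounded solution for every initial state $y_0\in L^\infty(0,1)$. We call the corresponding $y$ the solution of (2.1), (2.2). For $y_0\in C^1([0,1])$ it is the solution constructed in [10].

We look for a feedback

$$u_i=\int_0^1K(s)y(\tau_i,s)ds,\qquad K\in C^0([0,1]), \tag{2.5}$$

and a constant $G$ such that

$$\|y[t]\|_\infty\le Ge^{-\sigma t}\|y_0\|_\infty\quad\text{for all } t\ge0,\ y_0\in L^\infty(0,1),\ \{\tau_i\}\in S(T_0,T). \tag{2.6}$$

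Three rates will be compared.

* $\sigma_{\rm em}(T_0,T)$ is the supremum of the $\sigma$ for which the emulation feedback of [10], $u_i=\int_0^1\kappa(s)x(\tau_i,s)ds$, gives (2.6) for some $G$.
* $\sigma_{\rm lin}(T_0,T)$ is the supremum of the $\sigma$ for which some feedback (2.5) gives (2.6) for some $G$.
* $\sigma_{\rm opt}(T_0,T)$ is the supremum of the $\sigma$ such that, for each schedule in $S(T_0,T)$ and each $y_0\in C^1([0,1])$, some sequence $\{u_i\}$ keeps $e^{\sigma t}\|y[t]\|_\infty$ bounded.

Clearly $\sigma_{\rm em}\le\sigma_{\rm lin}\le\sigma_{\rm opt}$. The last rate bounds every controller, whether nonlinear, dynamic or non-causal.

The open-loop eigenvalues are the zeros of the entire function

$$\Delta(s):=1+\int_0^1\kappa(z)e^{-sz}dz .$$

Each half-plane $\operatorname{Re}s\ge-\sigma$ contains finitely many of them, since $\Delta(s)\to1$ as $|s|\to\infty$ there. For $\sigma>0$, let $\Lambda_\sigma$ list the zeros of $s\Delta(s)$ with $\operatorname{Re}s>-\sigma$, with multiplicity. The extra zero at the origin represents the hold. Define

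$$\Omega_\sigma:=\max_{\lambda\in\Lambda_\sigma}|\operatorname{Im}\lambda|,\qquad \vartheta_\sigma(\omega):=\sum_{\lambda\in\Lambda_\sigma}2\arctan\frac{\operatorname{Re}\lambda+\sigma}{\omega-\operatorname{Im}\lambda}\quad\text{for }\omega>\Omega_\sigma .$$

**Theorem 2.1:** *Let $\sigma>0$. If some $\omega>\Omega_\sigma$ satisfies*

$$\omega T\le\pi\qquad\text{and}\qquad\omega(T-T_0)+\vartheta_\sigma(\omega)\le\pi, \tag{2.7}$$

*then $\sigma_{\rm lin}(T_0,T)\ge\sigma$.*

The feedback is given explicitly by (3.1) and (3.12) below. Next, define the *Nyquist rate*

$$\sigma_N(T):=\min\{-\operatorname{Re}\lambda:\ \Delta(\lambda)=0,\ \operatorname{Im}\lambda\ge\pi/T\},$$

with $\sigma_N(T)=+\infty$ if the set is empty.

**Theorem 2.2:** *If $T_0\le T/2$, then $\sigma_{\rm opt}(T_0,T)\le\sigma_N(T)$. If in addition $0<\sigma_N(T)<\infty$ and $\vartheta_{\sigma_N(T)}(\pi/T)\le\pi T_0/T$, then*

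$$\sigma_{\rm lin}(T_0,T)=\sigma_{\rm opt}(T_0,T)=\sigma_N(T).$$

We say that the plant has *order* $r\ge1$ if

$$\kappa\in C^r([0,1]),\qquad\kappa^{(m)}(1)=0\ \text{ for } 0\le m\le r-2,\qquad b:=\kappa^{(r-1)}(1)\ne0 .$$

Since $\kappa(1)=p(1)-g(0)-\int_0^1p(s)g(s)ds$, plants with $\kappa\in C^1$, as in [10], generically have order 1. If $g=p=0$ and $f$ is smooth with $f(0,1)\neq0$, the order is 2 and $b=f(0,1)$. If $f=p=0$, then $\kappa(s)=-g(1-s)$, so every order occurs.

**Theorem 2.3:** *Suppose that the plant has order $r$, and fix $\theta\in[0,1)$. In the following, $o(1)$ refers to $T\to0^+$.*

**(a)** *Let $c_1=3\pi/4$ and $c_r=\pi/r$ for $r\ge2$. Then*

$$r\ln\frac{c_r}{T}-\ln|b|-o(1)\le\sigma_{\rm lin}(0,T)\le\sigma_{\rm opt}(\theta T,T)\le r\ln\frac{\pi}{T}-\ln|b|+o(1).$$

**(b)** *If $r\le3$ and $\theta\ge r/4$, then $\sigma_{\rm lin}(\theta T,T)$ and $\sigma_{\rm opt}(\theta T,T)$ both equal $r\ln(\pi/T)-\ln|b|+o(1)$.*

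**(c)** *If $r\le3$ and $\theta>r/4$, then for every $\varepsilon>0$ there is $T_1>0$ such that*

$$\sigma_{\rm lin}(\theta T,T)=\sigma_{\rm opt}(\theta T,T)=\sigma_N(T)$$

*for every $T<T_1$ for which no zero of $\Delta$ has imaginary part in $(\pi/T-\varepsilon,\pi/T)$.*

**(d)** *Let $\eta_1=2\ln(1+\sqrt2)$ and $\eta_r=2$ for $r\ge2$. Then*

$$\sigma_{\rm em}(\theta T,T)\le\ln\frac{\eta_r}{|b|T}+(r-1)\ln\ln\frac1T+o(1).$$

The proofs rest on three ideas.

**Idea 1:** The modes in $\Lambda_\sigma$, multiplied by $e^{\sigma t}$, form an unstable finite-dimensional system. An update of the input moves its state along one fixed direction. Keeping this state bounded gives (2.6).

**Idea 2:** This system has an output $e$ and a quadratic form $V$ such that updates do not change $V$, and $\dot V=\omega^2e^2-\dot e^2-2\omega\cot(\vartheta)e\dot e$ with $\vartheta=\vartheta_\sigma(\omega)$. There is no net increase of $V$ over a time of at most $\vartheta/\omega$ before a zero of $e$, or of at most $(\pi-\vartheta)/\omega$ after it. The two lengths add up to $\pi/\omega$. The feedback places a zero of $e$ at a suitable time after each sample.

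**Idea 3:** At the Nyquist frequency and the Nyquist rate, the phase $\vartheta$ is asymptotically at most $r\pi/4$ for the values of $T$ in part (c). This is the origin of the threshold $r/4$.

**Remark 2.4:**

**(i)** For $r=1$, all the bounds have the form $\ln(c/(|b|T))+o(1)$, so $c$ is proportional to the sampling bound allowed for a given rate. With $M=|\kappa(1)|+\int_0^1|d\kappa/ds|\,ds$, they compare as follows.

| Statement | $c$ |
|---|---|
| Guaranteed in [10], all schedules | $\lvert b\rvert/M\le1$ |
| Upper bound for emulation | $2\ln(1+\sqrt2)\approx1.76$ |
| New feedback, all schedules | $3\pi/4\approx2.36$ |
| New feedback, intervals in $[T/4,T]$ | $\pi$ |
| Upper bound for every controller | $\pi$ |

**(ii)** The open-loop frequencies are asymptotically $2\pi$ apart (Fact IV). For small $\varepsilon$, the values of $\pi/T$ excluded in part (c) therefore have density $\varepsilon/(2\pi)$.

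**(iii)** Unlike the emulation kernel, $K$ depends on $T_0$, $T$ and the desired rate. It does not depend on the schedule. No claim is made about the size of $G$.

## 3. Proofs of the Main Results

We establish six facts and then combine them. The first contains the design.

**Fact I:** *Let $(A,B)$ be a real, controllable, single-input pair, and let all eigenvalues $\mu_m$ of $A$ have positive real parts. Let $\omega>\max|\operatorname{Im}\mu_m|$ and $\vartheta:=\sum_m2\arctan\frac{\operatorname{Re}\mu_m}{\omega-\operatorname{Im}\mu_m}$. Suppose that $\omega T\le\pi$ and $\omega(T-T_0)+\vartheta<\pi$. Let $X>0$ solve $AX+XA'=BB'$, and define*

$$c:=\min(T_0,\vartheta/\omega),\qquad C:=B'X^{-1}(A^2+\omega^2I)^{-1}e^{Ac}. \tag{3.1}$$

*Then $CB\ne0$. Moreover, there is $G_1$ with the following property. Let $\{\tau_i\}\in S(T_0,T)$, and let $Z$ solve $\dot Z=AZ$ on each $[\tau_i,\tau_{i+1})$, with jumps in $\operatorname{span}B$ and with $CZ(\tau_i)=0$ for all $i\ge0$. Then $|Z(t)|\le G_1|Z(0)|$ for all $t\ge0$.*

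**Proof of Fact I:** After the change of coordinates $Z\mapsto X^{-1/2}Z$, we may assume that $X=I$. Then

$$A+A'=BB',\qquad\int_{-\infty}^0e^{A't}BB'e^{At}dt=I. \tag{3.2}$$

Put $R:=(A^2+\omega^2I)^{-1}$. By (3.2) and the formula for the determinant of a rank-one update,

$$1+B'(j\omega I-A)^{-1}B=\frac{\det(j\omega I+A')}{\det(j\omega I-A)}=\prod_m\frac{j\omega+\bar\mu_m}{j\omega-\mu_m}=e^{-j\vartheta}.$$

Since $(j\omega I-A)^{-1}=-(j\omega I+A)R$, it follows that

$$B'ARB=1-\cos\vartheta,\qquad\omega B'RB=\sin\vartheta. \tag{3.3}$$

*Step 1: the quadratic form.* Note that $0<\vartheta<\pi$. For a vector $\alpha$ let $e_\alpha(t):=B'Re^{At}\alpha$, so that $\ddot e_\alpha+\omega^2e_\alpha=B'e^{At}\alpha$. Define the symmetric bilinear form

$$V(\alpha,\beta):=\int_{-\infty}^0(\omega^2e_\alpha e_\beta-\dot e_\alpha\dot e_\beta)dt-\omega\cot(\vartheta)\,e_\alpha(0)e_\beta(0), \tag{3.4}$$

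and write $V(\alpha)=V(\alpha,\alpha)$. An integration by parts and (3.2) give

$$V(\alpha,\beta)=(\beta-\gamma(\beta)B)'R\alpha,\qquad\gamma(\beta):=B'AR\beta+\omega\cot(\vartheta)B'R\beta. \tag{3.5}$$

By (3.3), $\gamma(B)=1$. Since $R$ is invertible, the null space of $V$ is exactly $\operatorname{span}B$. In particular, jumps along $B$ do not change $V$.

*Step 2: positivity.* Let $\omega$ increase to $+\infty$, with $\vartheta$, $R$ and $V$ varying accordingly. Then $\vartheta$ decreases and stays in $(0,\pi)$. By Step 1, the restriction of $V$ to $B^\perp$ stays non-degenerate, so its signature is constant.

As $\omega\to\infty$ we have $R=\omega^{-2}I+O(\omega^{-4})$ and $\omega\cot\vartheta=O(\omega^2)$. For $\alpha\perp B$ this gives $B'R\alpha=O(\omega^{-4})$ and $\gamma(\alpha)=O(\omega^{-2})$. Hence $\omega^2V(\alpha)\to|\alpha|^2$ by (3.5). Therefore, for the original $\omega$, the form $V$ is non-negative and vanishes only on $\operatorname{span}B$.

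*Step 3: one sampling interval.* If $0<\omega L<\pi$ and $e\in C^1([0,L])$ has $e(0)=0$, then

$$\int_0^L(\dot e^2-\omega^2e^2)dt-\omega\cot(\omega L)e(L)^2=\int_0^L(\dot e-\omega\cot(\omega t)e)^2dt\ge0. \tag{3.6}$$

The identity follows by differentiating $\omega\cot(\omega t)e(t)^2$.

Let $C\alpha=0$, and put $e=e_\alpha$ and $W(t)=V(e^{At}\alpha)$. Then $e(c)=0$, and (3.4) gives

$$\dot W=\omega^2e^2-\dot e^2-2\omega\cot(\vartheta)e\dot e.$$

If $c>0$, we apply (3.6) backwards from $c$ and use $\omega c\le\vartheta$:

$$W(c)-W(0)\le\omega\big(\cot\vartheta-\cot(\omega c)\big)e(0)^2\le0. \tag{3.7}$$

For either value of $c$ in (3.1), the hypotheses give $\omega(T-c)\le\pi-\vartheta$. So for $c<h\le T$, (3.6) yields

$$W(h)-W(c)\le-\omega\big(\cot(\omega(h-c))+\cot\vartheta\big)e(h)^2\le0.$$

Thus $W(h)\le W(0)$ for all $h\in[c,T]$, an interval that contains $[T_0,T]$.

*Step 4: conclusion.* If $CB=0$, Step 3 with $\alpha=B$ gives $V(e^{Ac}B)\le0$. Then $e^{Ac}B=aB$ with $a\ne0$, and $CB=a\sin(\vartheta)/\omega\ne0$, a contradiction.

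Hence $CB\ne0$ and $V$ is positive definite on $\ker C$. By Steps 1 and 3, the sequence $V(Z(\tau_i))$ is non-increasing. This bounds $|Z(\tau_i)|$ by a fixed multiple of $|Z(0)|$. Between samples $|Z|$ grows by at most the factor $e^{\|A\|T}$. ◁

The second fact passes from finitely many modes to the sup-norm of the state.

**Fact II:** *Let $\sigma>0$ be such that $\Delta$ has no zero with real part $-\sigma$. Let $d(s)=s^n+\sum_{m<n}d_ms^m$ be the real polynomial whose roots are the zeros of $\Delta$ in $\operatorname{Re}s>-\sigma$, with multiplicity. There are real $\varphi_0,\dots,\varphi_{n-1}\in C^0([0,1])$ and a constant $G_2$ such that, for every solution, the functions $\xi_m(t):=\int_0^1\varphi_m(z)x(t,z)dz$ are locally absolutely continuous and satisfy*

$$\dot\xi_m=\xi_{m+1}\quad(m<n-1),\qquad\dot\xi_{n-1}=u-\sum_{m<n}d_m\xi_m, \tag{3.8}$$

$$\sup_{t\ge0}e^{\sigma t}\|y[t]\|_\infty\le G_2\Big(\|y_0\|_\infty+\sup_{t\ge0}e^{\sigma t}\big(|u(t)|+\sum_{m<n}|\xi_m(t)|\big)\Big). \tag{3.9}$$

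*If $n=0$, (3.8) is void and the sum in (3.9) is empty.*

**Proof of Fact II:** Extend $v$ by zero to $t<-1$ and put $\bar u:=v+\kappa*v$. Then $\bar u=u$ for $t\ge0$, $\bar u=0$ for $t<-1$, and $|\bar u|$ is bounded by a fixed multiple of $\|y_0\|_\infty$ on $[-1,0)$.

For $m<n$, let $E_m$ be the impulse response of $s^m/d(s)$, and put $\varphi_m:=E_m+\kappa*E_m$. On $t\ge0$, $E_m$ is a combination of functions $t^qe^{\lambda t}$, where $\lambda$ is a zero of $\Delta$ of multiplicity greater than $q$. Substituting such a function into the left side of (2.4) gives $\partial_\lambda^q(\Delta(\lambda)e^{\lambda t})=0$. Hence $\varphi_m(t)=0$ for $t\ge1$. Therefore $\xi_m=\varphi_m*v=E_m*\bar u$, which gives (3.8) and also defines $\xi_m$ for $t<0$.

Write $(s+\sigma+1)^n-d(s)=\sum_{m<n}a_ms^m$ and $\kappa_1:=\kappa+\sum_{m<n} a_m\varphi_m$. Then

$$v+\kappa_1*v=\bar u+\sum_{m<n}a_m\xi_m,\qquad1+\hat\kappa_1(s)=\frac{(s+\sigma+1)^n\Delta(s)}{d(s)}.$$

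The last function has no zero in $\operatorname{Re}s\ge-\sigma$.

The Paley–Wiener theorem [6, Chapter 2, Theorem 4.1] states that if $a\in L^1(0,\infty)$ and $1+\hat a(s)\ne0$ for $\operatorname{Re}s\ge0$, then the solution of $w+a*w=F$ is $w=F-\rho*F$ for a fixed $\rho\in L^1(0,\infty)$. We apply it with $a(t)=e^{\sigma t}\kappa_1(t)$ and $w(t)=e^{\sigma t}v(t)$. It bounds $\sup e^{\sigma t}|v(t)|$ by a multiple of the right side of (3.9), and (2.3) completes the proof. ◁

The third fact is the pathological sampling of [8] in the present setting.

**Fact III:** *Let $\Delta(\lambda)=0$ with $\nu:=\operatorname{Im}\lambda>0$. If $[T_0,T]$ contains a positive integer multiple $h$ of $\pi/\nu$, then $\sigma_{\rm opt}(T_0,T)\le-\operatorname{Re}\lambda$.*

**Proof of Fact III:** Let $\tau_i=ih$ and $\sigma>-\operatorname{Re}\lambda$. Suppose that $e^{\sigma t}\|y[t]\|_\infty$ is bounded. Then the Laplace transforms of $v$ and $u$ converge absolutely at $\lambda$. Transforming (2.4) and using $\Delta(\lambda)=0$, we get

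$$\int_0^1\chi(z)x(0,z)dz=\lambda\hat u(\lambda)=\sum_{i\ge0}u_i\big(e^{-\lambda\tau_i}-e^{-\lambda\tau_{i+1}}\big),\qquad\chi(z):=\lambda\int_z^1\kappa(s)e^{-\lambda(s-z)}ds.$$

The sum is real, because $e^{-\lambda h}$ is real. However, $\chi(0)=-\lambda$ is not real, so the continuous function $\operatorname{Im}\chi$ is not identically zero. The transformation (2.3) is an isomorphism of $C^0([0,1])$, in which $C^1([0,1])$ is dense. Hence some $y_0\in C^1([0,1])$ makes the left side non-real. For this $y_0$ no input achieves the rate $\sigma$. ◁

In the remaining facts the plant has order $r$.

**Fact IV:** *Apart from finitely many, the zeros of $\Delta$ are simple and form conjugate pairs $\lambda_m,\bar\lambda_m$, indexed by the large integers $m$. With $\nu_m:=\operatorname{Im}\lambda_m$ and $\nu_*:=\arg b-r\pi/2$, they satisfy*

$$\nu_m=2\pi m+\nu_*+o(1),\qquad\operatorname{Re}\lambda_m=\ln|b|-r\ln\nu_m+o(1/\ln\nu_m). \tag{3.10}$$

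**Proof of Fact IV:** Integrating by parts $r$ times gives, for $|s|\ge1$,

$$\Delta(s)=1+O(1/|s|)-be^{-s}s^{-r}(1+E(s)),\qquad E(s):=-\frac1b\int_0^1\kappa^{(r)}(1-z)e^{sz}dz. \tag{3.11}$$

Split off the constant $\kappa^{(r)}(1)$ in the integral and use the continuity of $\kappa^{(r)}$ at 1. This gives $E(s)=O(1/|s|)+o(1/|\operatorname{Re}s|)$ as $\operatorname{Re}s\to-\infty$, uniformly in $\operatorname{Im}s$.

Along zeros $\lambda$ with $|\lambda|\to\infty$ and $\nu=\operatorname{Im}\lambda\ge0$ we have $\operatorname{Re}\lambda\to-\infty$. Hence

$$be^{-\lambda}\lambda^{-r}=1+O(1/|\lambda|)+o(1/|\operatorname{Re}\lambda|).$$

Taking moduli gives $\operatorname{Re}\lambda\sim-r\ln|\lambda|$. Thus $|\lambda|=\nu+o(1)$ and $\arg\lambda\to\pi/2$. Taking moduli again gives the second formula in (3.10). Taking arguments shows that $\lambda$ is within $o(1)$ of one of the points

$$s_m:=\ln|b|-r\ln(2\pi m)+j(2\pi m+\nu_*).$$

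Conversely, (3.11) gives $\Delta(s_m+\zeta)\to1-e^{-\zeta}$ uniformly for $|\zeta|\le1$. By Rouché's theorem, for large $m$ there is exactly one zero, counted with multiplicity, within distance 1 of $s_m$. ◁

**Fact V:** *Fix $a\in(0,1]$ and $\varepsilon>0$. Let $\omega\to\infty$ along a sequence, and let $\sigma=\sigma(\omega)$ satisfy*

$$0<\sigma\le r\ln(a\omega)-\ln|b|+o(1/\ln\omega),\qquad\Omega_\sigma\le\omega-\varepsilon.$$

*Then $\limsup\vartheta_\sigma(\omega)\le r\pi a/4$. If $a<1$, the condition on $\Omega_\sigma$ holds automatically for large $\omega$.*

**Proof of Fact V:** By (3.10), $\Omega_\sigma\le(a+o(1))\omega$, which proves the last statement.

There are $O(\sqrt\omega)$ elements of $\Lambda_\sigma$ with $|\operatorname{Im}\lambda|\le\sqrt\omega$. Each contributes $O(\omega^{-1}\ln\omega)$ to $\vartheta_\sigma(\omega)$, so their total is $o(1)$.

For the other pairs, $\sqrt\omega<\nu_m\le\omega-\varepsilon$, and (3.10) gives

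$$0<\operatorname{Re}\lambda_m+\sigma\le r\ln^+(a\omega/\nu_m)+o(1/\ln\omega)$$

uniformly in $m$. Since $\arctan t\le t$ for $t\geq 0$, such a pair contributes at most $4\omega(\operatorname{Re}\lambda_m+\sigma)/(\omega^2-\nu_m^2)$. The spacing of the $\nu_m$ gives

$$\sum_m\frac{\omega}{\omega^2-\nu_m^2}\le\sum_m\frac1{\omega-\nu_m}=O(\varepsilon^{-1}+\ln\omega),$$

so the terms $o(1/\ln\omega)$ contribute $o(1)$ in total. Therefore

$$\vartheta_\sigma(\omega)\le\frac{4r}{\omega}\sum_{\sqrt\omega<\nu_m<\omega}\psi(\nu_m/\omega)+o(1),\qquad\psi(w):=\frac{\ln^+(a/w)}{1-w^2}.$$

The function $\psi$ extends continuously to $(0,1]$ and is $O(\ln(1/w))$ at 0. The right side is a Riemann sum with mesh asymptotic to $2\pi/\omega$, and it converges to

$$\frac{2r}{\pi}\int_0^a\frac{\ln(a/w)}{1-w^2}dw=\frac{2r}{\pi}\sum_{q\ge0}\frac{a^{2q+1}}{(2q+1)^2}\le\frac{r\pi a}{4}.\qquad◁$$

The last fact exhibits a slow solution of the emulated loop.

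**Fact VI:** *Let $h=1/(N+1/2)$ with $N$ a large integer, and let $\tau_i=ih$. Under emulation, (2.4) has a non-zero, piecewise continuous, complex solution with $v(t+h)=e^{sh}v(t)$, where*

$$-\operatorname{Re}s=\ln\frac{\eta_r}{|b|h}+(r-1)\ln\ln\frac1h+o(1)\quad\text{as }N\to\infty.$$

**Proof of Fact VI:** Put $L:=\ln(1/h)$ and

$$s:=-\ln\frac{L^{r-1}}{|b|h}-\zeta,\qquad\eta:=(-1)^{r-1}\operatorname{sgn}(b)e^\zeta.$$

Choose $\zeta_0\in\mathbb C$ at which $\eta=\eta_r$, and let $\zeta$ range over a closed disc centered at $\zeta_0$ on which $\operatorname{Re}\eta>0$.

For $q\in\mathbb Z$ define $s_q:=s+2\pi jq/h$ and $D_q:=hs_q\Delta(s_q)$. The choice of $h$ gives $e^{-s_q}=(-1)^qe^{-s}$. Also $s/L\to-1$, and $|s_q|\ge1/h$ for $q\ne0$. Hence (3.11) gives, uniformly in $\zeta$ and $q$,

$$D_0=-\eta+o(1),\qquad D_q=\begin{cases}2\pi jq-(-1)^q\eta+o(1),&r=1,\\2\pi jq+o(1),&r\ge2,\end{cases}\quad(q\ne0).$$

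Define the holomorphic function $F(\zeta):=\frac12+\sum_q1/D_q$, where sums over $q$ are symmetric. Each term differs from its limit by $o(1)/(1+q^2)$, so $F$ converges uniformly as $N\to\infty$.

For $r\ge2$ the limit is $\frac12-\frac1\eta$. For $r=1$, we separate even and odd $q$ and use $\sum_q(w+2\pi jq)^{-1}=\frac12\coth(w/2)$. The limit is then

$$\frac12-\frac14\coth\frac\eta4+\frac14\tanh\frac\eta4=\frac12-\frac1{2\sinh(\eta/2)}.$$

In both cases the limit is non-constant and vanishes at $\zeta_0$. By Hurwitz's theorem, $F$ has a zero $\zeta_0+o(1)$. We fix the corresponding $s$, whose real part is as claimed.

Let $u(t):=e^{sih}$ on $[ih,(i+1)h)$ for all $i\in\mathbb Z$. The $h$-periodic function $e^{-st}u(t)$ has the Fourier coefficients $(1-e^{-sh})/(hs_q)$. Define

$$w(t):=(1-e^{-sh})\sum_q\Big(\frac1{hs_q}-\frac1{D_q}\Big)e^{s_qt},\qquad v:=u-w.$$

The coefficients of this series are $O(q^{-2})$, so $w$ is continuous. Convolution with $\kappa$ multiplies $e^{s_qt}$ by $\Delta(s_q)-1$. Comparing Fourier coefficients therefore gives $\kappa*v=w$, so $v$ solves (2.4). It is non-zero because $u$ is.

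Finally, $F=0$ gives

$$w(0)=(1-e^{-sh})\Big(\frac12\coth\frac{sh}2+\frac12\Big)=1.$$

Hence $u(ih)=(\kappa*v)(ih)$ for all $i$, which is the emulation law. ◁

We can now prove the theorems.

**Proof of Theorem 2.1:** Lowering $\sigma$ does not increase $\Omega_\sigma$ and strictly decreases $\vartheta_\sigma(\omega)$. It therefore suffices to prove (2.6) when the second inequality in (2.7) is strict and $\Delta$ has no zero with real part $-\sigma$.

With the notation of Fact II, let $Z(t):=e^{\sigma t}(\xi_0(t),\dots,\xi_{n-1}(t),u(t))'$ and $B:=(0,\dots,0,1)'$. By (3.8), $\dot Z=AZ$ between samples, where $A-\sigma I$ has the characteristic polynomial $sd(s)$. So the eigenvalues of $A$ are $\lambda+\sigma$ for $\lambda\in\Lambda_\sigma$. The jumps of $Z$ lie in $\operatorname{span}B$. The pair $(A,B)$ is controllable, because $A$ has ones on its superdiagonal and zeros above it.

Thus Fact I applies. Write $C=(C_0,\dots,C_n)$, where $C_n=CB\ne0$, and define

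$$\tilde K:=-\frac1{C_n}\sum_{m<n}C_m\varphi_m,\qquad K(s):=\tilde K(s)-\int_0^s\tilde K(z)k(z,s)dz. \tag{3.12}$$

By (2.3), the feedback (2.5) reads $u_i=\int_0^1\tilde K(z)x(\tau_i,z)dz$, that is, $CZ(\tau_i)=0$. Fact I gives $|Z(t)|\le G_1|Z(0)|$, and $|Z(0)|$ is bounded by a fixed multiple of $\|y_0\|_\infty$. Estimate (2.6) now follows from (3.9). ◁

**Proof of Theorem 2.2:** We may assume that $\sigma_N(T)$ is finite. Let the zero $\lambda$ attain it. Since $\pi/\operatorname{Im}\lambda\le T$, the largest multiple of $\pi/\operatorname{Im}\lambda$ not exceeding $T$ lies in $[T/2,T]$. Fact III gives the first claim.

For the second claim, take $\sigma=\sigma_N(T)$ and $\omega=\pi/T$. Then $\Omega_\sigma<\omega$ by the definition of $\sigma_N$, and (2.7) holds by assumption. Theorem 2.1 applies. ◁

**Proof of Theorem 2.3:** For small $T$, some $\nu_m$ lies in $[\pi/T,\pi/T+7]$. Hence (3.10) gives

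$$\sigma_N(T)=r\ln(\pi/T)-\ln|b|+o\big(1/\ln(\pi/T)\big). \tag{3.13}$$

It also shows that a zero $\lambda$ attaining $\sigma_N(T)$ satisfies $T\operatorname{Im}\lambda\to\pi$. Thus $\pi/\operatorname{Im}\lambda\in[\theta T,T]$ for small $T$, and Fact III gives $\sigma_{\rm opt}(\theta T,T)\le\sigma_N(T)$. This proves the upper bounds in (a), (b) and (c). The middle inequality in (a) holds because $S(\theta T,T)\subseteq S(0,T)$.

(a) Fix $0<a<\min(1,4/r)$ and $0<q<\pi(1-ra/4)$. Take $\omega=q/T$ and $\sigma=r\ln(a\omega)-\ln|b|$. By Fact V, (2.7) holds with $T_0=0$ for small $T$. Hence $\sigma_{\rm lin}(0,T)\ge r\ln(aq/T)-\ln|b|$. The supremum of $aq$ is $c_r$. It is approached as $a\to1$ if $r=1$, and as $a\to2/r$ if $r\ge2$.

(b) Fix $a\in(0,1)$, and take $\omega=\pi/T$ and $\sigma=r\ln(a\omega)-\ln|b|$. With $T_0=\theta T$, condition (2.7) reduces to $\vartheta_\sigma(\omega)\le\pi\theta$. Since $r\pi a/4<\pi\theta$, this holds for small $T$ by Fact V. Apply Theorem 2.1 and let $a\to1$.

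(c) Take $\omega=\pi/T$ and $\sigma=\sigma_N(T)$. Then $\Omega_\sigma<\omega$, and the assumption on $T$ gives $\Omega_\sigma\le\omega-\varepsilon$. By (3.13), Fact V applies with $a=1$. Since $r\pi/4<\pi\theta$, we get $\vartheta_\sigma(\omega)\le\pi\theta$ for all sufficiently small $T$ satisfying the assumption. Theorem 2.1 gives $\sigma_{\rm lin}(\theta T,T)\ge\sigma_N(T)$.

(d) Let $h$ be the largest number of the form $1/(N+1/2)$ with $h\le T$. Then $h/T\to1$, so $h\in[\theta T,T]$ for small $T$. The real and imaginary parts of the solution in Fact VI are closed-loop solutions with bounded initial states. If $\sigma>-\operatorname{Re}s$, at least one of them violates (2.6). ◁

## 4. Illustrative Example

We return to the unstable plant simulated in [10]:

$$\frac{\partial y}{\partial t}(t,z)+\frac{\partial y}{\partial z}(t,z)=e^zy(t,1),\qquad y(t,0)=u(t),\qquad T=0.1.$$

The condition in [10] guarantees the rates $\sigma<1.058$.

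Here $\kappa(s)=-e^{1-s}$, so $r=1$, $b=-1$ and

$$\Delta(s)=\frac{s+1-e+e^{-s}}{s+1}.$$

The zeros are the numbers $e-1+W(-e^{1-e})$, where $W$ runs over the branches of the Lambert function, with the value $-1$ omitted. In order of decreasing real part, their rounded values are

$$1.494,\quad-2.118\pm7.374j,\quad-2.675\pm13.830j,\quad-3.032\pm20.189j,\quad-3.295\pm26.517j,\quad-3.504\pm32.829j,\ \dots$$

Since $\pi/T\approx31.416$, we have $\sigma_N(0.1)\approx3.504$.

*Arbitrary schedules.* Take $\sigma=3$ and $\omega=18$. Then $\Omega_\sigma\approx13.83$ and $\vartheta_\sigma(\omega)\approx1.23$, so $\omega T+\vartheta_\sigma(\omega)\approx3.03<\pi$. Theorems 2.1 and 2.2 give

$$3\le\sigma_{\rm lin}(0,0.1)\le\sigma_{\rm opt}(0,0.1)<3.51.$$

*Intervals in $[0.035,0.1]$.* For $\sigma=\sigma_N(0.1)$ we find $\vartheta_\sigma(\pi/T)\approx1.05$, which is less than $0.35\pi\approx1.10$. Theorem 2.2 gives

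$$\sigma_{\rm lin}(0.035,0.1)=\sigma_{\rm opt}(0.035,0.1)=\sigma_N(0.1)\approx3.504.$$

Thus a static feedback built from nine eigenvalues achieves any rate below $\sigma_N(0.1)$, while the sampling intervals vary unpredictably by a factor of almost three. No controller achieves a higher rate on this class of schedules.

## 5. Concluding Remarks

For plants of finite order and small $T$, the decay rate under uncertain ZOH sampling is limited by the slowest open-loop mode at or above the Nyquist frequency. For order at most three and intervals in $[\theta T,T]$ with $r/4<\theta<1$, static linear feedback reaches this limit asymptotically, and exactly outside the exceptional set of Theorem 2.3(c). For every finite order and arbitrary schedules, it comes within an additive constant of the limit and is faster than the emulation of backstepping.

Two questions are left open. The first is the best constant for arbitrary unknown schedules. For $r=1$ we have only shown that it lies between $3\pi/4$ and $\pi$. The second is whether static feedback reaches the Nyquist rate for $r\ge4$ with some fixed $\theta<1$. In that case the phase bound $r\pi/4$ is at least $\pi$, and the positivity argument in Fact I no longer applies.

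## References

[1] R. Bellman and K. L. Cooke, *Differential-Difference Equations*, Academic Press, 1963.

[2] C. Briat, F. Ferrante and C. Prieur, "Uniform Exponential Stability Analysis of Impulsive Linear Time-Invariant Systems on Banach and Hilbert Spaces: Non-Coercive and Coercive Stability Conditions", arXiv:2607.17260, 2026.

[3] M. A. Davó, D. Bresch-Pietri, C. Prieur and F. Di Meglio, "Stability Analysis of a 2×2 Linear Hyperbolic System with a Sampled-Data Controller via Backstepping Method and Looped-Functionals", *IEEE Transactions on Automatic Control*, 64, 2019.

[4] N. Espitia, A. Girard, N. Marchand and C. Prieur, "Event-Based Boundary Control of a Linear 2×2 Hyperbolic System via Backstepping Approach", *IEEE Transactions on Automatic Control*, 63, 2018.

[5] H. Fujioka, "Stability Analysis of Systems with Aperiodic Sample-and-Hold Devices", *Automatica*, 45, 2009.

[6] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

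[7] L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard and S. I. Niculescu, "Recent Developments on the Stability of Systems with Aperiodic Sampling: An Overview", *Automatica*, 76, 2017.

[8] R. E. Kalman, Y. C. Ho and K. S. Narendra, "Controllability of Linear Dynamical Systems", *Contributions to Differential Equations*, 1, 1963.

[9] C.-Y. Kao, "An IQC Approach to Robust Stability of Aperiodic Sampled-Data Systems", *IEEE Transactions on Automatic Control*, 61, 2016.

[10] I. Karafyllis and M. Krstic, "Sampled-Data Boundary Feedback Control of 1-D Hyperbolic PDEs with Non-Local Terms", arXiv:1702.08661, 2017.

[11] I. Karafyllis and M. Krstic, "On the Relation of Delay Equations to First-Order Hyperbolic Partial Differential Equations", *ESAIM: Control, Optimisation and Calculus of Variations*, 20, 2014.

[12] R. Katz and A. Mironchenko, "Sampled-Data and Event-Triggered Control of Globally Lipschitz Infinite-Dimensional Systems", arXiv:2503.23884, 2025.

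[13] M. Krstic and A. Smyshlyaev, "Backstepping Boundary Control for First-Order Hyperbolic PDEs and Application to Systems with Actuator and Sensor Delays", *Systems & Control Letters*, 57, 2008.

[14] K. Liu and E. Fridman, "Wirtinger's Inequality and Lyapunov-Based Sampled-Data Stabilization", *Automatica*, 48, 2012.

[15] H. Logemann, R. Rebarber and S. Townley, "Stability of Infinite-Dimensional Sampled-Data Systems", *Transactions of the American Mathematical Society*, 355, 2003.

[16] L. Mirkin, "Some Remarks on the Use of Time-Varying Delay to Model Sample-and-Hold Circuits", *IEEE Transactions on Automatic Control*, 52, 2007.

[17] T. Qi, J. Zhu and J. Chen, "Fundamental Limits on Uncertain Delays: When Is a Delay System Stabilizable by LTI Controllers?", *IEEE Transactions on Automatic Control*, 62, 2017.

[18] R. Triggiani, "On the Stabilizability Problem in Banach Space", *Journal of Mathematical Analysis and Applications*, 52, 1975.
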